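\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\one}{\bm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Eigenratio versus Eigenvector Conditioning\\ in Master Stability Analysis of Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonalizable Laplacian splits the synchronization problem of a directed network into independent modes. Passing from bounds on the modes to bounds on the nodes, however, costs the condition number of the eigenbasis. This paper asks how small that number can be made, in the maximum norm, by positive weights on the existing arcs, when the nonzero eigenvalues must be real with ratio at most $R$. For every digraph of depth $d$ the answer is $((\sqrt R+1)/(\sqrt R-1))^{d-1}$, within a factor $\exp O(\log^2(2+d/\sqrt R+\log d))$ from above and twice the order of the largest root component from below. For networks with one root component, conditioning polynomial in $d$ is attainable exactly when $R$ is at least of order $(d/\log d)^2$. At $R=d^{2+\eta}$, with $\eta>0$ fixed, every digraph of depth $d\ge2$ can be given condition number $O(\log d)$, regardless of its size. For outward trees no polynomial eigenratio permits a smaller order. The weights follow a generalized arcsine law and are ordered by the golden rotation. Finally, for elliptic stability regions with real foci, complex eigenvalues and Jordan blocks cannot improve the worst-case amplification of these weights by more than the two factors above.
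\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}[itemsep=0pt]
\item For real spectra, depth governs the trade-off between eigenratio and conditioning.
\item A nearly quadratic eigenratio allows logarithmic conditioning on every digraph.
\item At polynomial eigenratio, the logarithmic order is exact for outward trees.
\item On a directed path, monotone weights are far from optimal.
\end{itemize}

\section{Introduction}

The master stability function (MSF) reduces the linear stability of a synchronous state to one low-dimensional equation for each Laplacian eigenvalue \cite{PC}. When the spectrum is real, synchronizability is usually measured by the eigenratio, the quotient of the largest and smallest nonzero eigenvalues \cite{BP}. Nishikawa and Motter showed that directed weightings can attain the ideal ratio one, but that the Laplacian is then defective unless some node drives all the others directly \cite{NM1}. They also anticipated long transients in diagonalizable networks whose eigenvectors are nearly parallel \cite{NM2}. This conflict between spectral optimality and robustness has since been examined through non-normality and pseudospectra \cite{Muolo,FB}, and through the Jordan structure of optimal Laplacians \cite{DEP}. A related exponential amplification is known for vehicle platoons with a uniform spectral gap \cite{Herman}.

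Diagonalizability itself can always be restored. For digraphs with a spanning outward tree, generic weights give a simple spectrum \cite{PPP}. Arokiadoss and Arunkumar \cite{AA} construct diagonalizing weights for every weakly connected digraph and study how few distinct values are needed. On acyclic digraphs they use geometrically increasing values, one for each level. These results do not bound the condition number of the eigenbasis, on which every quantitative use of the decoupled modes depends. Geometric weights also make the eigenratio exponential in the number of levels. This leads to the following question.
\begin{quote}
Given a digraph and a bound on the eigenratio, how well conditioned can positive arc weights make the Laplacian eigenbasis?
\end{quote}

Let $\chi(G,R)$ be the infimum of the eigenvector condition number, in the maximum norm, over positive weightings whose nonzero eigenvalues lie in $[1,R]$. Let $d$ be the depth of $G$, that is, the number of steps needed to reach every vertex from optimally chosen roots. Let $s$ be the largest order of a root strongly connected component. Thus $s=1$ for acyclic networks and for networks driven by a leader. Theorem~\ref{thm:main} states that, for every digraph and every $R>1$,
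\[
\frac1{2s}\le \chi(G,R)\left(\frac{\sqrt R-1}{\sqrt R+1}\right)^{d-1}
\le \exp\Bigl(C\log^2\bigl(2+d/\sqrt R+\log d\bigr)\Bigr),
\]
where $C$ is an absolute constant.

The upper bound is the main contribution. It shows that exponential ill-conditioning can be removed from any directed network once the eigenratio reaches $d^2$, which is the order of the eigenratio of a uniform undirected path. At eigenratio $d^{2+\eta}$, with $\eta>0$ fixed, we obtain condition number $O(\log d)$ and bounded spectral projectors (Theorem~\ref{thm:log}). For outward trees this order is exact at polynomial eigenratio (Theorem~\ref{thm:tree}). In comparison, every monotone weighting of a directed path with polynomial eigenratio has condition number $\exp\Omega(d/\log d)$. Theorem~\ref{thm:ellipse} treats elliptic stability regions with real foci, where the competing weightings may have complex eigenvalues or be defective.

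Several ingredients come from other subjects. The general lower bound adapts the Chebyshev argument relating eigenvalues to graph diameter \cite{CFM}. Careful orderings of Chebyshev-type points are used to stabilize iterative methods \cite{LF,AGZ} and Newton interpolation \cite{Reichel}. Logarithmic averages describe the eigenvectors of random bidiagonal matrices \cite{TCE}, and products along irrational rotations have been estimated by Diophantine methods \cite{Lubinsky}. Here we need lower bounds on all consecutive partial products, uniformly across the scales of the spectrum. We obtain them by tilting the arcsine law slightly. The tilt damps each eigenvector, relative to a common growth rate, over a distance proportional to the spacing of the levels that carry comparable weights.

\section{Weighted Laplacians and the cost of a modal decomposition}

Throughout, $G=(V,E)$ is a digraph on $n$ vertices with at least one arc and without loops or parallel arcs. For positive weights $w$, the indegree Laplacian $L=L(w)$ acts by
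\[
(Lx)_v=\sum_{u:\,u\to v}w_{uv}(x_v-x_u).
\]
A \emph{root component} is a strongly connected component that no arc enters from outside. Let $q$ be the number of root components and $s$ their largest order.

We use the following standard fact \cite{AC,CV,VL}. Zero is a semisimple eigenvalue of $L$ of multiplicity $q$, with spectral projector
\begin{equation}\label{eq:P0}
P_0=\sum_{b=1}^q h_b\pi_b^{\mathsf T}.
\end{equation}
Here $\pi_b$ is a probability vector supported on the $b$th root component, and the $h_b$ are nonnegative vectors with sum $\one$.

\begin{definition}[Depth]
A \emph{root set} consists of one vertex from each root component. The depth of $G$ is
\[
d=\min_{X\text{ a root set}}\ \max_{v\in V}\dist(X,v),
\]
where $\dist(X,v)$ is the length of a shortest directed path from $X$ to $v$.
\end{definition}

We have $1\le d<n$. For an outward tree, $d$ is its height.

The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced matrix norm, which is the largest absolute row sum. This norm measures the worst error at a single node. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Dependence on a parameter is shown by a subscript.

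\begin{definition}[Optimal conditioning]
Put
\[
\chi(L)=\inf\{\|S\|\,\|S^{-1}\|: S^{-1}LS\text{ is diagonal}\},
\]
with $\chi(L)=\infty$ for defective $L$. For $R>1$, let $\chi(G,R)$ be the infimum of $\chi(L(w))$ over all $w>0$ for which the nonzero eigenvalues of $L(w)$ lie in $[1,R]$.
\end{definition}

Since all weights may be rescaled, this constraint amounts to a real spectrum with eigenratio at most $R$. The next quantity is meaningful for defective Laplacians as well.

\begin{definition}[Amplification constant]
For a compact set $\Omega\subset\C$, put
\[
K(L,\Omega)=\sup\bigl\{\|p(L)(I-P_0)\|: p\text{ a polynomial},\ |p|\le1\text{ on }\Omega\bigr\}.
\]
\end{definition}

If the nonzero eigenvalues lie in $\Omega$, diagonalization gives
\begin{equation}\label{eq:Kchi}
K(L,\Omega)\le\chi(L).
\end{equation}
Finally, write
\[
\rho=\frac{\sqrt R+1}{\sqrt R-1},\qquad
\psi(z)=\frac{R+1-2z}{R-1},\qquad
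Y=2+\frac d{\sqrt R}+\log d.
\]
Then $\psi$ maps $[1,R]$ onto $[-1,1]$, and $\psi(0)=(\rho+\rho^{-1})/2$. For $1\le r<\rho$, let
\[
\Omega_r=\bigl\{z:\psi(z)=(\zeta+\zeta^{-1})/2\text{ for some }1\le|\zeta|\le r\bigr\}.
\]
These sets are the filled ellipses with foci $1$ and $R$ that exclude the origin. The degenerate one is $\Omega_1=[1,R]$.

\section{A lower bound from the depth}

A polynomial of low degree in $L$ cannot carry information from the roots to the deepest vertices. This gives a baseline for every weighting.

\begin{proposition}[Depth obstruction]\label{prop:lower}
For every $w>0$, $R>1$ and $1\le r<\rho$,
\[
K(L,\Omega_r)\ge\frac1{2s}\,(\rho/r)^{d-1}.
\]
If $G$ has one root component, then also $K(L,\Omega_r)\ge\frac14(\rho/r)^{\lfloor(d-1)/2\rfloor}$.
\end{proposition}

\begin{proof}
Let $T_m$ be the Chebyshev polynomial of degree $m$, and put $p=r^{-m}T_m\circ\psi$. Then $|p|\le1$ on $\Omega_r$ and $p(0)\ge\frac12(\rho/r)^m$. Suppose that $U\subset V$ and $\dist(U,v)>m$. Then $(p(L)\one_U)_v=0$. Since $p(L)P_0=p(0)P_0$, we obtain
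\begin{equation}\label{eq:far}
K(L,\Omega_r)\ge\tfrac12(\rho/r)^m\,(P_0\one_U)_v .
\end{equation}
Let $U$ be a root set that picks a largest entry of each $\pi_b$. By \eqref{eq:P0}, every entry of $P_0\one_U$ is at least $1/s$. Some vertex is at distance at least $d$ from $U$, so $m=d-1$ gives the first bound.

Now let $q=1$, so that $P_0=\one\pi^{\mathsf T}$, and take $m=\lfloor(d-1)/2\rfloor$. Suppose that each set $N_v=\{u:\dist(u,v)\le m\}$ has $\pi$-mass greater than $1/2$. Averaging over $v$ with respect to $\pi$ produces a vertex $u$ of the root component for which $\{v:\dist(u,v)\le m\}$ has mass greater than $1/2$. This set meets every $N_v$. Hence $d\le2m$, a contradiction. Therefore $U=V\setminus N_v$ has mass at least $1/2$ for some $v$, and \eqref{eq:far} gives the second bound.
\end{proof}

\section{The golden-rotation ordering}

Let $\varphi=(\sqrt5-1)/2$, and for $k\ge1$ let $\theta_k\in(0,1)$ be the fractional part of $k\varphi$. If $p$ is the integer nearest to $k\varphi$, then
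\[
1\le|p^2+pk-k^2|=|p-k\varphi|\,|p-k\varphi+\sqrt5\,k|\le3k\,|p-k\varphi|.
\]
Consequently,
\begin{equation}\label{eq:sep}
|\theta_k-\theta_l|\ge\frac1{3|k-l|}\quad(k\ne l),
\qquad
\min(\theta_k,1-\theta_k)\ge\frac1{3k}.
\end{equation}

We write $|U|$ for the Lebesgue measure of $U\subset[0,1]$. For a set $J$ of $N$ consecutive positive integers, put
\[
D_J(U)=\#\{k\in J:\theta_k\in U\}-N|U|.
\]
The following lemma is a local form of a classical discrepancy estimate \cite{KN}.

\begin{lemma}[Local discrepancy]\label{lem:disc}
Every interval $U\subset[0,1]$ satisfies $|D_J(U)|\le C\log(2+N|U|)$.
\end{lemma}

\begin{proof}
We may assume $|U|>0$. If $N$ is a Fibonacci number, then $|\varphi-p/N|\le N^{-2}$ for some $p$ coprime to $N$. On the circle, the points $\theta_k$ with $k\in J$ are then obtained from a grid of $N$ equally spaced points by moving each point at most $1/N$. Hence $|D_J(U)|\le3$.

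In general, write $N$ as a sum of distinct Fibonacci numbers and split $J$ into blocks of these lengths, in decreasing order. At most $C\log(2+N|U|)$ blocks have length at least $1/|U|$, and each contributes at most $3$. The other blocks form one run of length at most $C/|U|$. By \eqref{eq:sep}, this run has at most $C$ points in $U$, so its contribution is bounded as well.
\end{proof}

We next allow a logarithmic singularity at a point of the orbit. It is essential that the error below depends on $N\omega$ and not on $N$ alone.

\begin{lemma}[Singular sums]\label{lem:sum}
Fix $i\ge1$. Let $F$ be a real function on $(0,1)\setminus\{\theta_i\}$ that is nonincreasing to the left of $\theta_i$ and nondecreasing to the right. Suppose that $A,\omega>0$ and
\begin{equation}\label{eq:tail}
\bigl|\{|F|>t\}\bigr|\le A\omega\,e^{-t/4}\max(1,1/t)\qquad(t>0).
\end{equation}
If $J=\{i+1,\dots,i+N\}$, or if $J=\{i-N,\dots,i-1\}$ with $N<i$, then
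\[
\sum_{k\in J}F(\theta_k)\ge N\int_0^1F-C_A\log^2(2+N\omega).
\]
\end{lemma}

\begin{proof}
Set $F(\theta_i)=-\infty$. The function is integrable by \eqref{eq:tail}, and
\[
\sum_{k\in J}F(\theta_k)-N\int_0^1F
=\int_0^\infty\Bigl(D_J(\{F>t\})-D_J(\{F<-t\})\Bigr)\,dt.
\]
Each set on the right is a union of at most two intervals. Put $t_0=4\log(2+3AN\omega)$.

For $t\le1$, Lemma~\ref{lem:disc} bounds the modulus of the integrand by $C\log(2+AN\omega/t)$. The integral of this bound over $(0,1]$ is at most $C_A\log(2+N\omega)$. For $1\le t\le t_0$ the modulus is at most $C_A\log(2+N\omega)$, so this range contributes at most $C_A\log^2(2+N\omega)$ in modulus.

For $t>t_0$, the set $\{F<-t\}$ is an interval that contains $\theta_i$ and has length less than $1/(3N)$. By \eqref{eq:sep} it contains no $\theta_k$ with $k\in J$. The integrand is therefore at least $-N|\{F>t\}|\ge-AN\omega e^{-t/4}$, and its integral over this range is at least $-4/3$.
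\end{proof}

\section{A well-conditioned weighting of the directed path}\label{sec:path}

\subsection{Eigenvectors}

Consider the path $0\to1\to\dots\to d$. Give the arc entering $k$ the weight $a_k$, where $a_1,\dots,a_d$ are positive and distinct, and put $a_0=0$. The Laplacian $L_{\rm P}$ has the eigenvalues $a_0,\dots,a_d$. For $a_0$, right and left eigenvectors are $x^{(0)}=\one$ and the coordinate vector $y^{(0)}=e_0$. For $1\le i\le d$, define
\begin{equation}\label{eq:xz}
x^{(i)}_j=\prod_{k=i+1}^{j}\Bigl(1-\frac{a_i}{a_k}\Bigr)^{-1}\quad(j\ge i),
\qquad
z^{(i)}_l=\prod_{k=l}^{i-1}\Bigl(1-\frac{a_i}{a_k}\Bigr)^{-1}\quad(1\le l\le i),
\end{equation}
with all other entries zero. Put
\begin{equation}\label{eq:y}
y^{(i)}_l=z^{(i)}_l-z^{(i)}_{l+1},
\qquad\text{so that}\qquad
a_ly^{(i)}_l=a_iz^{(i)}_l\quad(0\le l\le d).
\end{equation}
Substitution shows that $x^{(i)}$ is a right eigenvector for $a_i$. The $l$th entry of $y^{\mathsf T}L_{\rm P}$ is $a_ly_l-a_{l+1}y_{l+1}$, with the second term absent for $l=d$. Hence $y^{(i)}$ is a left eigenvector for $a_i$, by \eqref{eq:y}. The two supports meet only at $i$, so $y^{(i)\mathsf T}x^{(i)}=1$.

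Define
\[
\Gamma=\max_j\sum_{i=0}^{j}|x^{(i)}_j|\,\|y^{(i)}\|_1,
\qquad
\Gamma_1=\max_{0\le i\le d}\|x^{(i)}\|\,\|y^{(i)}\|_1 .
\]
The matrix $S$ with columns $\|y^{(i)}\|_1x^{(i)}$ has $\|S\|=\Gamma$ and $\|S^{-1}\|=1$. Thus $\chi(L_{\rm P})\le\Gamma$. The number $\Gamma_1$ is the largest norm of a spectral projector.

\subsection{The weights}

Fix $R>1$ and $0<\eps\le1/4$, and put $\alpha=\frac12-\eps$. Let $\mu$ be the generalized arcsine law
\[
d\mu(x)=\frac{\sin\pi\alpha}{\pi}\,x^{\alpha-1}(1-x)^{-\alpha}\,dx,\qquad 0<x<1,
\]
and let $Q$ be the inverse of its distribution function. Our weights are
\begin{equation}\label{eq:weights}
a_k=W(\theta_k),\qquad W=1+(R-1)Q.
\end{equation}
They are distinct and lie in $(1,R)$. Attach to level $k$ the scale
\[
\omega_k=(a_k/R)^\alpha\in[R^{-\alpha},1].
\]

The ratio $\mu([0,x])/x^\alpha$ increases from $\sin(\pi\alpha)/(\pi\alpha)\ge2/\pi$ to $1$ as $x$ runs through $(0,1]$. Moreover, $Q\le W/R\le Q+1/R$. Therefore
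\begin{equation}\label{eq:scale}
\theta_k\le\omega_k\le\frac\pi2\theta_k+R^{-\alpha},
\qquad
|\{W\le t\}|\le(t/R)^\alpha\quad(t>0).
\end{equation}
The density of $\mu$ is at most $C(x^{\alpha-1}+(1-x)^{\alpha-1})$, so
\begin{equation}\label{eq:holder}
\mu(U)\le C|U|^\alpha\qquad\text{for every interval }U.
\end{equation}

The reason for this choice of law is the following identity.

\begin{lemma}[Mean damping]\label{lem:mean}
For $0<\theta<1$,
\[
\int_0^1\log\Bigl|1-\frac{W(\theta)}{W(t)}\Bigr|\,dt=\pi\theta\tan(\pi\eps)-g_\alpha,
\qquad\text{where}\quad
g_\alpha=\int_0^{1/R}\frac{t^{\alpha-1}}{1-t}\,dt .
\]
\end{lemma}

\begin{proof}
The potential $\mathcal U(z)=\int\log|z-x|\,d\mu(x)$ is continuous on $\C$, because the density of $\mu$ belongs to $L^p$ for some $p>1$. With $b=1/(R-1)$, the integral in the statement equals $\mathcal U(Q(\theta))-\mathcal U(-b)$.

The $k$th moment of $\mu$ is $\alpha(\alpha+1)\cdots(\alpha+k-1)/k!$. The binomial series and analytic continuation give
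\[
\int\frac{d\mu(x)}{z-x}=z^{\alpha-1}(z-1)^{-\alpha}\qquad(\operatorname{Im}z>0),
\]
with principal branches. The real part of this function is the horizontal derivative of $\mathcal U$. Integrate it along horizontal segments and let these descend to the real axis. Dominated convergence gives
\begin{align*}
\mathcal U(Q(\theta))-\mathcal U(0)&=\cos(\pi\alpha)\int_0^{Q(\theta)}x^{\alpha-1}(1-x)^{-\alpha}dx=\pi\theta\cot(\pi\alpha),\\
\mathcal U(-b)-\mathcal U(0)&=\int_0^bx^{\alpha-1}(1+x)^{-\alpha}dx=g_\alpha .
\end{align*}
The last equality uses the substitution $t=x/(1+x)$. Finally, $\cot(\pi\alpha)=\tan(\pi\eps)$.
\end{proof}

Put $\gamma=g_\alpha+2\eps R^{-\alpha}$. Direct integration gives $g_{1/2}=\log\rho$. For $0<t<1$ we also have
\[
0\le\frac{t^{\alpha-1}-t^{-1/2}}{1-t}
\le\eps\,t^{\alpha-1}\frac{\log(1/t)}{1-t}
\le\eps\,t^{\alpha-1}\bigl(1+\log(1/t)\bigr).
\]
It follows that
\begin{equation}\label{eq:gamma}
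\log\rho\le\gamma\le\log\rho+C\eps R^{-\alpha}\log(2R).
\end{equation}

\subsection{Eigenvector estimates}

From now on, $B$ denotes a quantity of the form $\exp(C\log^2(1/\eps))$, where $C$ may increase between occurrences. In particular, $B$ absorbs absolute constants and fixed powers of $1/\eps$.

\begin{lemma}[Consecutive products]\label{lem:product}
For the weights \eqref{eq:weights}, and for $i$, $J$ and $N$ as in Lemma~\ref{lem:sum},
\[
\prod_{k\in J}\Bigl|1-\frac{a_i}{a_k}\Bigr|^{-1}\le B\,e^{(\gamma-\eps\omega_i)N}.
\]
\end{lemma}

\begin{proof}
The function $F=\log|1-a_i/W|$ has the monotonicity required in Lemma~\ref{lem:sum}. We check \eqref{eq:tail} with $\omega=\omega_i$ and an absolute constant $A$, using $\alpha\ge1/4$.

Suppose first that $R\ge2$. For $t>0$,
\[
\{F>t\}=\Bigl\{W<\frac{a_i}{1+e^t}\Bigr\},
\qquad
\{F<-t\}=\Bigl\{\frac{a_i}{1+e^{-t}}<W<\frac{a_i}{1-e^{-t}}\Bigr\}.
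\]
By \eqref{eq:scale}, the first set has measure at most $\omega_ie^{-\alpha t}$. For $t\le1$, the second has measure at most $\omega_i(1-e^{-t})^{-\alpha}\le2\omega_i/t$. For $t\ge1$, the second set confines $Q$ to an interval of length at most $6(a_i/R)e^{-t}$. By \eqref{eq:holder}, its measure is then at most $C\omega_ie^{-\alpha t}$.

If $R<2$, we check \eqref{eq:tail} for
\[
F-\log(R-1)=\log|Q-Q(\theta_i)|-\log W
\]
instead. Subtracting a constant does not affect the conclusion of Lemma~\ref{lem:sum}. This function is nonpositive, and it is below $-t$ only where $|Q-Q(\theta_i)|<2e^{-t}$. That set has measure at most $Ce^{-\alpha t}$, while $\omega_i\ge1/2$.

Lemma~\ref{lem:mean} and \eqref{eq:scale} give $\int_0^1F\ge\pi^2\eps\theta_i-g_\alpha\ge2\eps\omega_i-\gamma$. By Lemma~\ref{lem:sum}, the logarithm of the product is therefore at most
\[
\gamma N-2\eps\omega_iN+C\log^2(2+\omega_iN).
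\]
For $x\ge0$ we have $\log(2+x)\le\log(1/\eps)+\log(2+\eps x)$. Hence $C\log^2(2+x)-\eps x$ is at most an absolute multiple of $\log^2(1/\eps)$. Taking $x=\omega_iN$ completes the proof.
\end{proof}

\begin{proposition}[Path estimates]\label{prop:path}
For the weights \eqref{eq:weights} and every $1\le j\le d$,
\begin{equation}\label{eq:weighted}
\sum_{i=1}^j\sum_{l=1}^i|x^{(i)}_jy^{(i)}_l|\,e^{-\gamma(j-l)}\le B\log(2R).
\end{equation}
Moreover,
\[
\Gamma_1\le Be^{\gamma(d-1)},\qquad \Gamma\le Be^{\gamma(d-1)}\log(2R).
\]
\end{proposition}

\begin{proof}
We begin with the left eigenvectors. Apply Lemma~\ref{lem:product} to each of the two expressions for $y_l^{(i)}$ in \eqref{eq:y}. Since $e^{\eps\omega_i-\gamma}<2$, this gives
\[
|y^{(i)}_l|\le B\,e^{(\gamma-\eps\omega_i)(i-l)}\min(1,a_i/a_l)\qquad(1\le l\le i).
\]
We have $a_i/a_l=(\omega_i/\omega_l)^{1/\alpha}$, with $1/\alpha\ge2$ and $\omega_l\ge\theta_l$. The minimum is therefore at most $\min(1,\omega_i^2/\theta_l^2)$.

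Split the indices $i,i-1,\dots,1$ into successive blocks of length $\lceil1/\omega_i\rceil$, the last possibly shorter, and number the blocks $m=0,1,\dots$. Within a block the points $\theta_l$ are $\omega_i/6$-separated, by \eqref{eq:sep}. So $\min(1,\omega_i^2/\theta_l^2)$ has sum at most $C$ over each block. On block $m$ we have $e^{-\eps\omega_i(i-l)}\le e^{-\eps m}$. Summing over $m$ and absorbing $C/\eps$ into $B$ yields
\begin{equation}\label{eq:left}
\sum_{l=1}^i|y^{(i)}_l|\,e^{-\gamma(i-l)}\le B.
\end{equation}

For the right eigenvectors, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:right}
|x^{(i)}_j|\,e^{-\gamma(j-i)}\le B\,e^{-\eps\omega_i(j-i)}\qquad(1\le i\le j).
\end{equation}
Group the indices $i\le j$ into the classes $2^{-m-1}<\omega_i\le2^{-m}$. There are at most $C\log(2R)$ nonempty classes. In class $m$ we have $\theta_i\le2^{-m}$, so distinct indices differ by at least $2^m/3$. The sum of $e^{-\eps\omega_i(j-i)}$ over one class is thus at most $\sum_{\nu\ge0}e^{-\eps\nu/6}\le C/\eps$. Together with \eqref{eq:left}, this proves \eqref{eq:weighted}.

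For $i\ge1$ the entries of $y^{(i)}$ sum to zero, so $\|y^{(i)}\|_1\le2\sum_{l\ge1}|y^{(i)}_l|$. The bound on $\Gamma_1$ now follows from \eqref{eq:left} and \eqref{eq:right}, and the bound on $\Gamma$ from \eqref{eq:weighted}. In both cases we use $j-l\le d-1$ and the fact that the index $i=0$ contributes $1$.
\end{proof}

\section{From the path to an arbitrary digraph}

Choose a root set $X$ that attains the depth $d$, and put $\ell(v)=\dist(X,v)$. For each $v\notin X$, select one arc entering $v$ from level $\ell(v)-1$. The selected arcs form a spanning outward forest with $q$ trees.

Number the vertices by distinct integers $\nu(v)\in\{1,\dots,n\}$, and let $a_1,\dots,a_d\in(1,R)$ be distinct. Give the forest arc entering $v$ the weight $a_{\ell(v)}+\delta\nu(v)$, and give every other arc the weight $\delta^2$. Call the resulting Laplacian $L_\delta$.

Breadth-first trees appear in the designs of \cite{NM1}, and restoring omitted arcs with a small weight is the device used in \cite{AA}. We need to control what this restoration does to the eigenvectors. Let $\Delta$ be the least distance between two of the numbers $0,1,a_1,\dots,a_d,R$.

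\begin{lemma}[Transfer]\label{lem:transfer}
There is an absolute constant $c_0>0$ with the following property. If $0<\delta\le c_0\Delta/(n\Gamma)^2$, then the nonzero eigenvalues of $L_\delta$ are simple and lie in $(1,R)$, every spectral projector has norm at most $3\Gamma_1$, and $\chi(L_\delta)\le6\Gamma$. Moreover, for $1<r<\rho$,
\[
\lim_{\delta\downarrow0}K(L_\delta,\Omega_r)=K(L_{\rm P},\Omega_r).
\]
\end{lemma}

\begin{proof}
First keep only the forest arcs. Applying \eqref{eq:xz} and \eqref{eq:y} along directed paths associates two eigenvectors with each vertex $v\notin X$. The right eigenvector $x^{(v)}$ is supported on $v$ and its descendants. The left eigenvector $y^{(v)}$ is supported on $v$ and its ancestors. For $v\in X$, take the indicator of its tree and its coordinate vector. These two families are biorthogonal. Indeed, for $u\ne v$ the supports of $x^{(u)}$ and $y^{(v)}$ meet only if $u$ is an ancestor of $v$, and then the eigenvalues differ.

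Let $\widetilde S$ have the columns $\|y^{(v)}\|_1x^{(v)}$, so that $\|\widetilde S^{-1}\|=1$. This matrix is continuous in $\delta$, including at $\delta=0$. At $\delta=0$ its norm is $\Gamma$, and $\max_v\|x^{(v)}\|\,\|y^{(v)}\|_1=\Gamma_1$.

Up to sign, each nonzero eigenvector entry is a product of at most $2n$ factors. Each factor is a weight, the reciprocal of a weight, or the reciprocal of a difference of weights from distinct levels. Passing from $0$ to $\delta$ changes a weight by at most $c_0\Delta/n$. It therefore changes each entry by a factor $1+O(c_0)$. For small $c_0$ we obtain $\|\widetilde S\|\le2\Gamma$, and the spectral projectors of the forest have norm at most $2\Gamma_1$. The projector for the eigenvalue zero has norm one.

Now restore the other arcs. Their Laplacian has norm at most $2n\delta^2$, so
\[
\widetilde S^{-1}L_\delta\widetilde S=\Lambda+\mathcal E,
\qquad\|\mathcal E\|\le4n\Gamma\delta^2\le\delta/4 .
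\]
Here $\Lambda$ is real and diagonal, and its distinct entries are $\delta$-separated. Zero occurs $q$ times, and every other entry occurs once.

On the circle of radius $\delta/2$ about an entry $\lambda$, the resolvent of $\Lambda$ has norm $2/\delta$. The resolvent of $\Lambda+t\mathcal E$ has norm at most $4/\delta$ there, for $0\le t\le1$. The Riesz projectors $\Pi_\lambda$ of $\Lambda$ and $\Pi'_\lambda$ of $\Lambda+\mathcal E$ for this circle therefore have equal rank, and
\[
\|\Pi'_\lambda-\Pi_\lambda\|\le4\|\mathcal E\|/\delta\le16n\Gamma\delta .
\]
Each circle with $\lambda\ne0$ encloses one simple eigenvalue. This eigenvalue is real because $L_\delta$ is real, and it lies in $(1,R)$ because $(n+1)\delta<\Delta$. The circle about zero encloses $q$ eigenvalues. These make up exactly the semisimple zero eigenvalue of $L_\delta$.

It follows that the columns of $M=\sum_\lambda\Pi'_\lambda\Pi_\lambda$ are eigenvectors of $\Lambda+\mathcal E$, and that $\|M-I\|\le16n^2\Gamma\delta\le1/2$. The eigenbasis $\widetilde SM$ gives $\chi(L_\delta)\le6\Gamma$. Each spectral projector $\widetilde S\Pi'_\lambda\widetilde S^{-1}$ has norm at most $2\Gamma_1+32n\Gamma^2\delta\le3\Gamma_1$.

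As $\delta\downarrow0$, this eigenbasis and its eigenvalues converge to those of the forest Laplacian $L_0$. For $r>1$ the points $a_k$ are interior to $\Omega_r$. By Cauchy's estimate, the polynomials bounded by one on $\Omega_r$ are equicontinuous at these points. Hence $K(L_\delta,\Omega_r)\to K(L_0,\Omega_r)$. Finally, for the forest, the row of $p(L_0)(I-P_0)$ at a vertex of level $j$ is the $j$th row of the corresponding path matrix, placed on that vertex and its ancestors. Thus $K(L_0,\Omega_r)=K(L_{\rm P},\Omega_r)$.
\end{proof}

\section{The trade-off between eigenratio and conditioning}

\begin{theorem}[Depth law]\label{thm:main}
There is an absolute constant $C$ such that, for every digraph $G$ of depth $d\ge1$ whose largest root component has order $s$, and for every $R>1$,
\[
\boxed{\ \frac{\rho^{\,d-1}}{2s}\le\chi(G,R)\le\rho^{\,d-1}e^{C\log^2Y},\ }
\]
where $\rho=(\sqrt R+1)/(\sqrt R-1)$ and $Y=2+d/\sqrt R+\log d$.
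\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:Kchi} and Proposition~\ref{prop:lower} with $r=1$.

For the upper bound, suppose first that $R\le4d^2$. Then $\log(2R)\le2Y$. Take $\eps=Y^{-2}\le1/4$, so that $R^\eps\le e$. By \eqref{eq:gamma},
\[
d(\gamma-\log\rho)\le C\eps\,\frac d{\sqrt R}\,R^\eps\log(2R)\le C.
\]
Consequently,
\begin{equation}\label{eq:tuned}
Be^{\gamma(d-1)}\log(2R)\le\rho^{\,d-1}e^{C\log^2Y}.
\end{equation}
Proposition~\ref{prop:path} and Lemma~\ref{lem:transfer} now give the claim.

If $R>4d^2$, use the weighting just constructed for $4d^2$. Since $((2d+1)/(2d-1))^{d-1}\le e$, its condition number is at most $\exp(C\log^2(2+\log d))\le e^{C\log^2Y}$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Consider a sequence of digraphs with $d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $R>1$ is fixed and $\log s=o(d)$, then $\chi(G,R)^{1/d}\to(\sqrt R+1)/(\sqrt R-1)$.
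\item If each digraph has one root component and $R>1$ may vary, then $\chi(G,R)=d^{O(1)}$ if and only if $(d/\log d)^2=O(R)$.
\item Without further assumptions, $\chi(G,d^2)\le\exp O((\log\log d)^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (iii) are immediate from Theorem~\ref{thm:main}. For (ii), note that $\log\rho\ge2/\sqrt R$ always, and $\log\rho\le3/\sqrt R$ when $R\ge2$. If $d/\sqrt R=O(\log d)$, the upper bound in Theorem~\ref{thm:main} is therefore polynomial in $d$. Conversely, the second bound of Proposition~\ref{prop:lower} gives $\log(4\chi(G,R))\ge(d-2)/\sqrt R$.
\end{proof}

\begin{remark}
If a diagonalizable weighting has eigenratio one, then $\chi(G,R)$ stays bounded as $R\downarrow1$. Since $\rho\to\infty$, this forces $d=1$. This is the nondiagonalizability theorem of \cite{NM1}. For a fixed digraph, Theorem~\ref{thm:main} shows more precisely that $\chi(G,R)$ has exact order $(R-1)^{-(d-1)}$ in this limit.
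\end{remark}

Slightly above the quadratic scale, the tilt $\eps$ can be held fixed. This gives a stronger conclusion.

\begin{theorem}[Logarithmic conditioning]\label{thm:log}
Let $0<\eta\le1$. Every digraph of depth $d\ge2$ has a positive weighting whose nonzero Laplacian eigenvalues are simple and lie in $[1,d^{2+\eta}]$, and for which
\[
\boxed{\ \chi(L)\le C_\eta\log d.\ }
\]
For this weighting, every spectral projector has norm at most $C_\eta$, and the ratio of any two arc weights is at most $C_\eta n^{16}$.
\end{theorem}

\begin{proof}
Take $R=d^{2+\eta}$ and $\alpha=1/(2+\eta)$. Then $R\ge4$ and $R^{-\alpha}=1/d$, so the definition of $\gamma$ gives $\gamma\le C/d$. Since $\eps=\frac12-\alpha$ depends only on $\eta$, Proposition~\ref{prop:path} gives $\Gamma_1\le C_\eta$ and $\Gamma\le C_\eta\log d$.

Apply Lemma~\ref{lem:transfer} with the largest permitted $\delta$. All weights then lie in $[\delta^2,R]$. By \eqref{eq:sep} and \eqref{eq:holder}, $\Delta\ge cd^{-4}$. Hence $R/\delta^2\le C_\eta n^4d^{11}\log^4d\le C_\eta n^{16}$.
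\end{proof}

\begin{remark}[Euclidean norm]
The Euclidean and maximum-norm condition numbers of an $n\times n$ matrix differ by a factor of at most $n$. Theorem~\ref{thm:main} therefore holds in the Euclidean norm with an extra factor $n$ on each side. Theorem~\ref{thm:log} gives Euclidean condition number $O_\eta(n\log d)$.
\end{remark}

\section{Exact order for outward trees}

For an outward tree, the nonzero eigenvalues are the arc weights, so the spectrum is automatically real. We show that the logarithm in Theorem~\ref{thm:log} cannot be removed.

\begin{theorem}[Outward trees]\label{thm:tree}
Let $T$ be an outward tree of depth $d\ge2$. If $\beta>0$ and $1<R\le d^\beta$, then
\[
\chi(T,R)\ge\frac{\log d}{72\log(4\beta+8)}.
\]
Consequently, for fixed $\eta>0$ and $\beta$,
\[
\boxed{\ \chi(T,R)=\Theta(\log d)\qquad\text{whenever } d^{2+\eta}\le R\le d^\beta.\ }
\]
\end{theorem}

\begin{proof}
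The upper bound is Theorem~\ref{thm:log}. For the lower bound, take any diagonalizable weighting with weights in $[1,R]$, and write $\chi=\chi(L)$. Label a longest path from the root by $0,\dots,d$, and let its weights be $a_1,\dots,a_d$. Put
\[
\tau_j=\sum_{k=1}^j\frac R{a_k},\qquad Z_t=(I+tL/R)^{-1}\quad(t>0).
\]
The points $\tau_0,\dots,\tau_d$ lie in $[0,dR]$, and consecutive points are at least one apart.

We first show that the distances from $\tau_j$ to earlier points occupy few scales. Fix $j$, and for $m\in\mathbb Z$ let $b_m$ be the absolute sum of row $j$ of $Z_{2^{m+1}}-Z_{2^m}$. For each eigenvalue $\lambda$, the function $(1+t\lambda/R)^{-1}$ is monotone in $t$ with values in $[0,1]$. Expanding in any eigenbasis $S$ therefore gives $\sum_mb_m\le\sum_i|S_{ji}|\,\|S^{-1}\|$. Hence $\sum_mb_m\le\chi$.

Let $l<j$ and $D=\tau_j-\tau_l$. Solving along the path shows that
\[
(Z_t\one_{\{0,\dots,l\}})_j=\prod_{k=l+1}^j\Bigl(1+\frac R{ta_k}\Bigr)^{-1}\in\Bigl[e^{-D/t},\frac1{1+D/t}\Bigr].
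\]
If $2^m\le D<2^{m+1}$, this quantity is at most $1/3$ at $t=2^{m-1}$ and at least $1/2$ at $t=2^{m+2}$. Thus $b_{m-1}+b_m+b_{m+1}\ge1/6$. It follows that the distances $\tau_j-\tau_l$ with $l<j$ meet at most $18\chi$ of the ranges $[2^m,2^{m+1})$.

We now count the points. Let $N=\lfloor\log_2(dR)\rfloor+1$, and consider the half-open dyadic subintervals of $[0,2^N)$. Let $\mathcal M_j$ be the set of $m\in\{0,\dots,N-1\}$ with the following property: $\tau_j$ lies in the right half of its dyadic interval of length $2^{m+1}$, and the left half contains some $\tau_l$. If $l<j$, the smallest dyadic interval containing both $\tau_l$ and $\tau_j$ supplies an element of $\mathcal M_j\setminus\mathcal M_l$. The $d+1$ sets $\mathcal M_j$ are therefore distinct.

For $m\in\mathcal M_j$, let $D_m$ be the distance from $\tau_j$ to one of the points $\tau_l$ in that left half. Then $D_m<2^{m+1}$. If $m'<m$ also belongs to $\mathcal M_j$, then $D_m>2^{m'}$, because the left half belonging to $m'$ lies between the two points. Hence $D_{m''}<2^{m'}<D_m$ whenever $m''<m'<m$ are elements of $\mathcal M_j$. Every second element of $\mathcal M_j$ thus gives a new dyadic range, and $\#\mathcal M_j\le36\chi$.

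For $0<x\le1$ we conclude that
\[
d+1\le\sum_{k\le36\chi}\binom Nk\le x^{-36\chi}e^{xN}.
\]
Since $N\le2(\beta+2)\log d$, the choice $x=1/(4\beta+8)$ gives $e^{xN}\le\sqrt d$. The stated bound follows.
\end{proof}

\begin{remark}[Number of weight values]
An outward tree has no arcs to restore. One may therefore take $\delta=0$, and the proof of Lemma~\ref{lem:transfer} gives $\chi(L_0)\le\Gamma$. The upper bounds on $\chi(T,R)$ are thus attained with exactly $d$ distinct weights. By \cite{AA}, no diagonalizing weighting of such a tree uses fewer.
\end{remark}

\begin{example}[Monotone weights on a path]
Let $a_1,\dots,a_d\in[1,R]$ be strictly monotone. Some run of $N\ge d/\log_2(2R)$ consecutive weights lies within a factor of two. Let $a_i$ be the smallest weight in this run. It sits at one end, and $|1-a_i/a_k|\le1/2$ for the other weights of the run.

By \eqref{eq:xz}, an entry of $x^{(i)}$ or of $z^{(i)}$ has modulus at least $2^{N-1}$. Since $|z^{(i)}_l|\le\|y^{(i)}\|_1$ and $x^{(i)}_i=y^{(i)}_i=1$, we obtain
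\[
\chi(L_{\rm P})\ge\Gamma_1\ge2^{\,d/\log_2(2R)-1}.
\]
At $R=d^3$, every monotone weighting therefore has condition number $\exp\Omega(d/\log d)$, whereas the optimum is $\Theta(\log d)$.
\end{example}

\section{Complex eigenvalues and Jordan blocks}

An MSF stability region normally has interior. A designer could then place eigenvalues off the real axis, or give up diagonalizability. For elliptic regions with real foci, we show that this freedom gains no more than the error factors of Theorem~\ref{thm:main}.

We need a classical approximation estimate of Bernstein and Akhiezer type \cite{Akh}, with a constant independent of the ellipse. A short proof is included.

\begin{lemma}\label{lem:approx}
Let $1<r<\rho$, and let $p$ be a polynomial with $|p|\le1$ on $\Omega_r$. For every $m\ge0$ there is a polynomial $p_m$ of degree less than $m$, with $p_0=0$, such that $|p-p_m|\le3r^{-m}$ on $[1,R]$.
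\end{lemma}

\begin{proof}
With $\psi(z)=(\zeta+\zeta^{-1})/2$, write $p(z)=\sum_kc_k\zeta^k$, where $c_{-k}=c_k$. This sum is bounded by one on the circles $|\zeta|=1$ and $|\zeta|=r$.

For $0<t<1$ and $k_0\in\mathbb Z$, multiplying the $k$th Fourier coefficient by $t^{|k-k_0|}$ is convolution with a modulated Poisson kernel. It does not increase the supremum norm. Hence
\[
f_1(\zeta)=\sum_kc_kr^{k-m-|k-m|}\zeta^k,
\qquad
f_2(\zeta)=\sum_kc_kr^{-2m-2|k|}\zeta^k
\]
are both bounded by $r^{-m}$ on the unit circle. The symmetric Laurent polynomial $f_1(\zeta)+f_1(1/\zeta)-f_2(\zeta)$ has $k$th coefficient $c_k$ whenever $|k|\ge m$. Subtracting it from $p$ gives $p_m$.
\end{proof}

\begin{theorem}[Elliptic stability regions]\label{thm:ellipse}
With the notation of Theorem~\ref{thm:main}, for every $1\le r<\rho$,
\[
\boxed{\ \frac1{2s}\Bigl(\frac\rho r\Bigr)^{d-1}\le\inf_{w>0}K(L(w),\Omega_r)\le\Bigl(\frac\rho r\Bigr)^{d-1}e^{C\log^2Y}.\ }
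\]
The infimum is over all positive weightings. The upper bound is met by a diagonalizable weighting whose nonzero eigenvalues lie in $[1,R]$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. If $r=1$ or $R>4d^2$, the upper bound follows from \eqref{eq:Kchi} and the proof of Theorem~\ref{thm:main}. Otherwise, use the weights \eqref{eq:weights} with $\eps=Y^{-2}$. Let $|p|\le1$ on $\Omega_r$, and consider on the path the matrix
\[
M=p(L_{\rm P})(I-P_0)=\sum_{i=1}^dp(a_i)\,x^{(i)}y^{(i)\mathsf T}.
\]
Here $P_0=\one e_0^{\mathsf T}$, so $M_{jl}=p(L_{\rm P})_{jl}$ for $l\ge1$. Since $L_{\rm P}$ is bidiagonal, this entry is unchanged when a polynomial of degree less than $j-l$ is subtracted from $p$. Lemma~\ref{lem:approx} therefore gives
\[
|M_{jl}|\le3r^{-(j-l)}\sum_{i=l}^j|x^{(i)}_jy^{(i)}_l|\qquad(1\le l\le j).
\]
Also $M\one=0$, so $|M_{j0}|\le\sum_{l\ge1}|M_{jl}|$. Since $e^\gamma\ge\rho>r$, estimate \eqref{eq:weighted} yields
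\[
\|M\|\le6B\,(e^\gamma/r)^{d-1}\log(2R).
\]
By \eqref{eq:tuned}, this is the required bound for the path. The last assertion of Lemma~\ref{lem:transfer} carries it to $G$, after an increase of $C$.
\end{proof}

After rescaling, every compact subset of the open right half-plane lies in some $\Omega_r$. For a fixed region of this kind and networks with one root component, Proposition~\ref{prop:lower} thus makes the amplification constant exponential in the depth under every weighting.

\section{Conditioning in master-stability analysis}

Suppose that $G$ has one root component, and consider the network
\[
\dot x_v=f(x_v)-\sigma\sum_uL_{vu}H(x_u)
\]
near a synchronous solution $\bar x(t)$. Let $\Phi_z(t,t_0)$ be the propagator of the master stability equation $\dot\zeta=[Df(\bar x)-zDH(\bar x)]\zeta$. Fix a norm $|\cdot|$ on the state space of one node. Assume that $\Phi_z(t,t_0)$ has operator norm at most $m(t,t_0)$ for all $z\in[\sigma,\sigma R]$.

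Let $L=S\Lambda S^{-1}$ have its nonzero eigenvalues in $[1,R]$. The transverse part of a linearized perturbation $\xi$ is $\xi^\perp=((I-P_0)\otimes I)\xi$. It is obtained from $\xi(t_0)$ by applying $S^{-1}\otimes I$, discarding the zero mode, propagating the other modes, and applying $S\otimes I$. Hence
\[
\max_v|\xi_v^\perp(t)|\le\chi(L)\,m(t,t_0)\max_v|\xi_v(t_0)|.
\]
In particular, suppose that a modal decay estimate holds uniformly on an interval of ratio $d^{2+\eta}$. Then Theorem~\ref{thm:log} transfers that estimate to every node, with a loss of only $O_\eta(\log d)$. The relative weights do not depend on $f$ or $H$.

A particular oscillator may amplify perturbations less than this bound allows. The depth obstruction is nevertheless realized by simple linear dynamics. Let the root component be a single leader, and consider the coupled maps
\[
\xi(t+1)=2\psi(L)\xi(t)-\xi(t-1),\qquad\xi(1)=\psi(L)\xi(0).
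\]
Then $\xi(t)=T_t(\psi(L))\xi(0)$, so no mode with eigenvalue in $[1,R]$ ever exceeds its initial amplitude. Perturb only the leader, by one unit. At time $d-1$ the leader has amplitude at least $\rho^{d-1}/2$, while a deepest vertex is still at rest. This synchronization error occurs for every choice of weights.

\section{Established results and remaining questions}

With all condition numbers taken in the maximum norm, we have proved the following.
\begin{enumerate}[label=(\roman*)]
\item For real spectra with eigenratio at most $R$, the optimal condition number of any digraph is $\rho^{d-1}$, within the factors $2s$ and $e^{C\log^2Y}$.
\item For real spectra and one root component, the threshold for conditioning polynomial in $d$ is $R\asymp(d/\log d)^2$.
\item Eigenratio $d^{2+\eta}$ permits condition number $O_\eta(\log d)$ on every digraph of depth at least two. For outward trees, no polynomial eigenratio permits a smaller order.
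\item For elliptic regions with real foci, the analogue of (i) holds for the amplification constant, with no restriction on the competing spectra or Jordan forms.
\end{enumerate}

The exact order of $\chi(G,d^2)$ remains undetermined, even for the directed path. There it lies between $c\log d$ and $\exp O((\log\log d)^2)$. We have not shown that the logarithmic lower bound extends beyond outward trees, and we have not determined the best dependence on $s$.

A further question concerns stability regions of general shape. Directed cycles may help there by moving eigenvalues off the real axis, and the depth alone need not determine the answer. Finally, our estimates are linear. Their consequences for nonlinear basins of attraction remain to be worked out.

\section{Conclusion}

Positive weights can always decouple the master-stability modes of a directed network. We have quantified how well conditioned this decoupling can be when the spectrum is real and the eigenratio is prescribed. Apart from explicit error factors, the answer depends on the topology only through its depth.

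For a network with one root component, a bounded eigenratio forces a condition number exponential in the depth. An eigenratio slightly above the square of the depth reduces it to a logarithm. One explicit construction covers both regimes: generalized arcsine weights, assigned to breadth-first levels in golden-rotation order.

\end{document}
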